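# Group Orthogonal Matching Pursuit for Logistic Regression at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations Logistic Group Orthogonal Matching Pursuit (Logit-GOMP) needs in order to fit the data as well as a model with $s$ groups of variables. Existing bounds deteriorate with the signal strength $B$ of that model. For a standard Gaussian design, those based on strong convexity are of order at least $sB^3$. We remove this dependence. We first strengthen the two prediction theorems of Lozano, Świrszcz and Abe for arbitrary data, with an analysis that requires no curvature in the direction of the competing model. For Gaussian and log-concave designs, we then prove that $O(\kappa s)$ iterations suffice, where $\kappa$ depends only on the covariance of the predictors. The guarantee holds simultaneously for all response vectors and all models with $s$ groups. It has no additive error unless the competing risk lies below a level which, up to logarithms, is the number of fitted parameters divided by the sample size. The order $\kappa s$ is optimal for the algorithm. We also derive guarantees on estimation and on the selection of the relevant groups, including for noiseless responses.

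## 1 Introduction

In high-dimensional classification, the predictors often come in groups, and one seeks an accurate model that uses few of them. Intuition suggests that the task should not become harder as the classes become better separated. The theory of sparse logistic regression suggests otherwise. A well-separated problem has large coefficients, the logistic loss is almost flat there, and guarantees that rest on curvature degrade.

One approach to group selection is penalization, as in the Group Lasso [19] and its logistic version [16]. Another is greedy selection with refitting. Building on Shalev-Shwartz, Srebro and Zhang [18], Lozano, Świrszcz and Abe [13] introduced and analyzed Logit-GOMP. Let $Q$ be the empirical risk and let $\bar\beta$ have $s$ nonzero groups $\bar\beta_j$. They showed that the algorithm comes within $\epsilon$ of $Q(\bar\beta)$ after
$$\frac{s\sum_j\|\bar\beta_j\|_1^2}{2\epsilon}\qquad\text{or}\qquad \frac{s\max_j\|\bar\beta_j\|_0}{4\rho}\,\log\frac{\log 2-Q(\bar\beta)}{\epsilon}\tag{1}$$
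iterations. The second bound assumes restricted strong convexity with constant $\rho$.

Most later results are expressed through the restricted condition number $\kappa_Q$ of the objective. Matching pursuit needs $O(\kappa_Q s\log(1/\epsilon))$ iterations [8, 18], also with groups [4]. Zhang [20] obtained $O(\kappa_Q s\log\kappa_Q)$ iterations, with an error depending on the gradient at $\bar\beta$. Axiotis and Sviridenko [1, 2] reached sparsity $O(\kappa_Q s)$ with other algorithms. Under a small-set expansion hypothesis, no efficient method achieves a smaller power of $\kappa_Q$ in general [11].

For logistic regression, however, $\kappa_Q$ is at least of order $B^3$, where $B=\|\bar\beta\|_2$, even with independent Gaussian predictors (Proposition 1). The closest result that avoids strong convexity is [3]. For ungrouped predictors bounded by $M$, it reaches risk $(1+\gamma)Q(\bar\beta)+\epsilon$ in $O(M^2\|\bar\beta\|_1^2(1/\gamma+\log(1/\epsilon)))$ iterations, and $\|\bar\beta\|_1^2$ can equal $sB^2$.

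We show that, on a broad class of designs, Logit-GOMP needs a number of iterations that depends on neither $B$ nor $\epsilon$. Theorems 1 and 2 strengthen the two bounds in (1) for arbitrary data. The new idea is to measure progress against the whole segment $\{t\bar\beta:0<t\le1\}$, so that the loss of curvature is cancelled by a gain in smoothness. Theorem 3, the main result, shows that the cancellation is complete for Gaussian and log-concave designs, whatever the responses. With well-conditioned predictors, it replaces $sB^3$ by $s$. Theorem 4 treats responses drawn from the model, a stochastic setting left for future work in [13].

## 2 Group Orthogonal Matching Pursuit for the Logistic Loss

### 2.1 Model Formulation

The data are $x_1,\dots,x_n\in\mathbf R^p$, forming the rows of $\mathbf X$, and $y\in\{0,1\}^n$. We write $P_n$ for the sample average. The variables are partitioned into groups $G_1,\dots,G_J$ of size at most $d$. For $v\in\mathbf R^p$, let $v_j$ be its restriction to $G_j$, padded with zeros. Let $S_k$ be the set of vectors supported on at most $k$ groups.

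The empirical risk is
$$Q(\beta)=P_n\,\ell\big((2y-1)x^T\beta\big),\qquad \ell(z)=\log(1+e^{-z}).$$
The function $\omega=\ell''$ is even and decreasing in $|z|$. It satisfies $\omega(z)\le\min\{1/4,e^{-|z|}\}$ and $|(\log\omega)'|\le1$.

We use three quantities that do not depend on $y$. The first is the smoothness along a single group,
$$\Lambda(\beta)=\max_{h\in S_1,\ \|h\|_2=1}P_n\big[\omega(x^T\beta)(x^Th)^2\big].$$
The second is the average entropy of the fitted probabilities,
$$H(\beta)=Q(\beta)-\langle\nabla Q(\beta),\beta\rangle=P_n\Big[\ell(|x^T\beta|)+\frac{|x^T\beta|}{1+e^{|x^T\beta|}}\Big]\le 2P_n\,e^{-|x^T\beta|/2}.\tag{2}$$
The third is the Bregman divergence
$$D(v,u)=Q(v)-Q(u)-\langle\nabla Q(u),v-u\rangle=P_n\,D_1(x^Tv,x^Tu),$$
where $D_1(z,z')=\int_{z'}^z(z-\xi)\omega(\xi)\,d\xi\ge0$. Shrinking the interval of integration gives
$$D_1(z,z')\ge D_1(z,0)=\log\cosh(z/2)\qquad\text{if } z'\le0\le z,\tag{3}$$
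$$D_1(z,z')\ge\tfrac12\omega(2)\gamma^2\qquad\text{if }\min\{|z|,|z'|\}\le1\text{ and }0\le\gamma\le\min\{1,|z-z'|\}.\tag{4}$$

### 2.2 Logit-GOMP

Each group is first normalized so that $\mathbf X_{G_j}^T\mathbf X_{G_j}=nI$. The normalization in [13] omits the factor $n$, which does not change the selections. The procedure is as follows.

> Start with $\beta^{(0)}=0$ and no selected group. For $m=0,1,\dots,k-1$:
>
> 1. Select a group $j$ maximizing $\|(\nabla Q(\beta^{(m)}))_j\|_2$.
> 2. Let $\beta^{(m+1)}$ minimize $Q$ over the vectors supported on the selected groups.

If the gradient vanishes, the current iterate is kept from then on. If the selected groups strictly separate the two classes, the minimum in step 2 is not attained. The procedure then stops and returns as $\beta^{(k)}$ a separating vector on those groups, scaled so that $Q\le1/(4n)$.

## 3 Theoretical Analysis

### 3.1 Prediction Accuracy

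In this section the data are arbitrary and, as in [13], the first $k$ refits are assumed to exist. Fix $\bar\beta\in S_s$. Let $L>0$ be any number such that
$$\Lambda(\beta)\le L/t\qquad\text{whenever } t\in(0,1],\ \beta\in S_k\text{ and }Q(\beta)\le H(t\bar\beta).\tag{5}$$
The choice $L=1/4$ is always valid, in either normalization. However, (5) allows much larger curvature at points whose risk is still high, and Section 3.2 will give $L$ of order $1/B$. We state both theorems before proving them.

**Theorem 1.** *After $k$ iterations of Logit-GOMP,*
$$Q(\beta^{(k)})-Q(\bar\beta)\le\frac{2L}{k}\Big(\sum_j\|\bar\beta_j\|_2\Big)^2.$$

With $L=1/4$ this already implies the first bound in (1).

The second bound in (1) rests on Assumption A1 of [13], which asks that $D(v,u)\ge\frac\rho2\|v-u\|_2^2$ for all $u,v$ supported on a common set of $k+s$ groups. We keep only the following consequence of it.

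**Assumption A2:** *For some $\rho>0$ and each $u\in\{\beta^{(0)},\dots,\beta^{(k-1)}\}$,*
$$D(\bar\beta,u)\ge\frac\rho2\sum_{j:\,u_j=0}\|\bar\beta_j\|_2^2.$$

This condition measures only the cost of omitting groups. It asks nothing about rescaling $\bar\beta$, which is the direction in which the loss flattens most.

**Theorem 2.** *Under Assumption A2, if $k\ge16Ls/\rho$, then $Q(\beta^{(k)})\le Q(\bar\beta)$.*

Under A1 this gives $\epsilon=0$, without the logarithm or the group-size factor in (1). The larger gain comes from the weaker requirements on $L$ and $\rho$.

**Proofs of Theorem 1 and Theorem 2.** The comparison of the largest gradient block with the missing part of $\bar\beta$ follows [13, 18]. Tracking that missing part to remove the dependence on $\epsilon$ is an idea from [20]. The fact that the logistic loss becomes smoother as it decreases is used in [3, 9, 10]. The function $\Gamma$ below connects these ideas.

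Let $\phi(t)=Q(t\bar\beta)$, so that $H(t\bar\beta)=\phi(t)-t\phi'(t)$. For $q\le\log2=\phi(0)$, define
$$\Gamma(q)=\sup_{0<t\le1}\frac{q-\phi(t)}t.$$
Then $q-Q(\bar\beta)\le\Gamma(q)\le-\phi'(0)$. As a supremum of increasing affine functions, $\Gamma$ is convex, nondecreasing and lower semicontinuous. It is therefore continuous on $(-\infty,\log2]$.

Let $\mathcal M_m$ be the set of nonzero groups of $\bar\beta$ that are not selected in the first $m$ iterations. Put
$$q_m=Q(\beta^{(m)}),\qquad\Gamma_m=\Gamma(q_m),\qquad g_m=\max_j\|(\nabla Q(\beta^{(m)}))_j\|_2,$$
$$\mu_m=\sum_{j\in\mathcal M_m}\|\bar\beta_j\|_2,\qquad w_m=\sum_{j\in\mathcal M_m}\|\bar\beta_j\|_2^2.$$

**Lemma 1.** *For $0\le m<k$,*
$$\Gamma_m\le-\langle\nabla Q(\beta^{(m)}),\bar\beta\rangle\le g_m\mu_m\qquad\text{and}\qquad\Gamma_m-\Gamma_{m+1}\ge\frac{g_m^2}{2L}.$$

*Proof.* Write $u=\beta^{(m)}$. The gradient at $u$ vanishes on the selected groups. This gives the upper bound $g_m\mu_m$, and also $\langle\nabla Q(u),u\rangle=0$. By convexity, $\phi(t)\ge q_m+t\langle\nabla Q(u),\bar\beta\rangle$, which completes the first claim.

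For $q<\log2$, the ratio $(q-\phi(t))/t$ tends to $-\infty$ as $t\to0$. It therefore has a maximizer $\tau\in(0,1]$. Its derivative there, $(H(\tau\bar\beta)-q)/\tau^2$, is nonnegative. Moreover, $1/\tau$ is a subgradient of $\Gamma$ at $q$. Writing $\Gamma'_+$ for the right derivative, we obtain from (5)
$$\Lambda(\beta)\le L\,\Gamma'_+(Q(\beta))\qquad\text{for all }\beta\in S_k\text{ with }Q(\beta)<\log2.\tag{6}$$

We may assume $g_m>0$. Let $h$ be the unit direction of steepest descent within the newly selected group, and let $f(z)=Q(u+zh)$. Then $f'(0)=-g_m$ and $f\ge q_{m+1}$. Since $f$ is bounded below, for each $\gamma\in(0,g_m)$ there is a first $z_\gamma>0$ with $f'(z_\gamma)=-\gamma$.

On $(0,z_\gamma]$ we have $f'<0$ and $f<\log2$, so $f''\le L\Gamma'_+(f)$ by (6). Multiplying by $-f'$ and integrating gives
$$\tfrac12(g_m^2-\gamma^2)\le L\big(\Gamma(q_m)-\Gamma(f(z_\gamma))\big)\le L(\Gamma_m-\Gamma_{m+1}).$$
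Let $\gamma\to0$. □

For both theorems we may suppose $q_k>Q(\bar\beta)$. Then $\Gamma_m>0$ and $\mu_m>0$ for all $m\le k$. Lemma 1 gives
$$\frac1{\Gamma_{m+1}}-\frac1{\Gamma_m}\ge\frac{\Gamma_m-\Gamma_{m+1}}{\Gamma_m^2}\ge\frac1{2L\mu_0^2}.$$
Hence $q_k-Q(\bar\beta)\le\Gamma_k\le2L\mu_0^2/k$, which is Theorem 1.

For Theorem 2, set $U_m=\Gamma_m+\rho w_m/2$ and $V_m=\Gamma_{m+1}+\rho w_m/2$. By A2, for $m<k$,
$$g_m\mu_m\ge-\langle\nabla Q(\beta^{(m)}),\bar\beta\rangle=q_m-Q(\bar\beta)+D(\bar\beta,\beta^{(m)})\ge\rho w_m/2.$$
Together with Lemma 1 this yields $g_m\mu_m\ge U_m/2$. Since $0<V_m\le U_m$,
$$\frac{\mu_m^2}{V_m}-\frac{\mu_m^2}{U_m}\ge\frac{\mu_m^2g_m^2}{2LU_m^2}\ge\frac1{8L}.$$

If the new group is not in $\mathcal M_m$, then $\mu_m^2/V_m=\mu_{m+1}^2/U_{m+1}$. Otherwise, let $b$ be the norm of $\bar\beta$ on that group. By Cauchy–Schwarz,
$$\frac{\mu_m^2}{V_m}=\frac{(\mu_{m+1}+b)^2}{U_{m+1}+\rho b^2/2}\le\frac{\mu_{m+1}^2}{U_{m+1}}+\frac2\rho.$$
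This second case occurs at most $s-|\mathcal M_k|$ times. Summing over $m$ and using $\mu_k^2\le|\mathcal M_k|w_k$, we get
$$\frac k{8L}\le\frac{\mu_k^2}{U_k}-\frac{\mu_0^2}{U_0}+\frac{2(s-|\mathcal M_k|)}\rho<\frac{2s}\rho.$$
This contradicts $k\ge16Ls/\rho$. □

### 3.2 Prediction Accuracy for Random Designs

Now let $x_1,\dots,x_n$ be independent copies of a random vector $x$. Put $\Sigma=\mathbf E\,xx^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The *signal strength* of $\beta$ is $\|\beta\|_\Sigma$. From here on, unit vectors, orthogonality and angles refer to $\Sigma$.

Coefficients are reported in the original coordinates. The normalization of Section 2.2 then amounts to reading $\|v_j\|_2^2$ as $P_n(x^Tv_j)^2$ in Section 3.1 and in the definition of $\Lambda$.

Let $s,k\ge1$ and $K=k+s\le J$. Call a pair of vectors *admissible* if both are supported on a common set of $K$ groups.

**Assumption A3:** *There are $\kappa\ge1$, $A\ge1$ and $\alpha\in\{1,2\}$ such that, with $r=1/A$:*

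*(i) every nonzero $v\in S_K$ satisfies $0<\sum_j\|v_j\|_\Sigma^2\le\kappa\|v\|_\Sigma^2$;*

*(ii) for every admissible orthonormal pair $(a,a')$, the vector $(x^Ta,x^Ta')$ has a density that is at least $r$ on $[-r,r]^2$ and at most $A\exp(-\|z\|_2^\alpha/A)$ at every $z\in\mathbf R^2$.*

Part (i) is a lower bound on the group-sparse eigenvalues of the covariance. Part (ii) is of the type used in [7], and is related to the two-dimensional margin condition of [6].

Centered Gaussian vectors satisfy (ii) with $\alpha=2$ and an absolute constant $A$. Centered log-concave vectors satisfy it with $\alpha=1$ and an absolute constant $A$. Indeed, their marginals are log-concave, and an isotropic log-concave density on $\mathbf R^2$ is at least $c$ on the disc of radius $1/9$ and at most $Ce^{-c\|z\|_2}$ everywhere, for absolute $c,C>0$ (see [12] and [5, Lemma 2]).

Below, $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line.

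**Theorem 3.** *There are constants $C_0,C_1,C_2$, depending only on $A$, with the following property. Suppose that A3 holds and that*
$$k\ge C_1\kappa s.$$
*Let $\delta,\eta\in(0,1/2]$ and $N=Kd\log(1/\delta)+K\log(eJ/K)+\log(1/\eta)$. Assume that*
$$n\delta\ge\begin{cases}C_0N&\text{if }\alpha=2,\\ C_0\big[N\log(1/\delta)+(d+\log(nJ/\eta))^2\big]&\text{if }\alpha=1.\end{cases}\tag{7}$$
*Then with probability at least $1-\eta$, simultaneously for all $y\in\{0,1\}^n$ and all $\bar\beta\in S_s$,*
$$Q(\beta^{(k)})\le\max\{Q(\bar\beta),\,C_2\delta\}.$$
*On the same event, $Q(\beta^{(k)})\le Q(\bar\beta)$ whenever $\|\bar\beta\|_\Sigma\le1/\delta$.*

The responses may be chosen after seeing the design, and the first conclusion places no restriction on the size of $\bar\beta$. For a Gaussian design with $k=\lceil C_1\kappa s\rceil$ and fixed $\eta$, one can take $\delta$ of order $\kappa s(d\log n+\log J)/n$.

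The next proposition shows that the theorem does not follow from bounds in terms of $\kappa_Q$, and that its iteration count has the right order.

**Proposition 1.** *(a) Let $\Sigma=I$ and $\bar\beta\in S_s$ with $1\le B=\|\bar\beta\|_\Sigma\le1/\delta$. On the event of Theorem 3, the curvature of $Q$ at $\bar\beta$ in the direction of $\bar\beta$ is at most $C/B^3$, while $\Lambda(0)=1/4$ and $\Lambda(\bar\beta)\ge c/B$. Thus the restricted condition number is at least $cB^3$ on any region containing $0$ and $\bar\beta$, and at least $cB^2$ at $\bar\beta$ alone.*

*(b) Let $\kappa\ge1$, let $s$ be even and let $1\le k<\kappa s/4$. There are a Gaussian design satisfying A3(i), a logistic model for $y$, a vector $\bar\beta\in S_s$ and a number $\gamma>0$ such that $Q(\beta^{(k)})\ge Q(\bar\beta)+\gamma$ with probability tending to one as $n\to\infty$.*

**Proofs of Theorem 3 and Proposition 1.** The first lemma counts observations near sparse hyperplanes. Its passage from a net to all directions follows the method of [17].

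**Lemma 2.** *Under A3 and (7), with $C_0$ large enough, the following hold with probability at least $1-\eta$.*

*(E1) For all admissible orthonormal pairs $(a,a')$ and all $t\in[\delta,1]$,*
$$P_n\big\{x^Ta\in[rt/4,rt/2],\ x^Ta'\in[r/2,r]\big\}\ge ct.$$

*(E2) For all admissible pairs of unit vectors $(a,h)$ with $h\in S_1$, and all $t\in[\delta,\infty]$,*
$$P_n\big[(1+(x^Th)^2)\,\mathbf 1\{|x^Ta|\le t\}\big]\le C\min\{t,1\}.$$

*Proof.* We use two elementary bounds. Given admissible unit vectors $a,h$, complete $a$ to an admissible orthonormal pair whose span contains $h$. Integrating the density bound over a strip gives, for $t\in(0,\infty]$,
$$\mathbf E\big[e^{3|x^Th|^\alpha/(4A)}\,\mathbf 1\{|x^Ta|\le t\}\big]\le C\min\{t,1\}.\tag{8}$$
Next, let $Y\ge0$ be a function of one observation and let $\lambda,T>0$. By $e^z\le1+ze^z$ and Markov's inequality,
$$P_nY\le\mathbf E[Ye^{\lambda Y}]+\frac T{\lambda n}\qquad\text{with probability at least }1-e^{-T}.\tag{9}$$

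*Nets.* Let $\varepsilon=c_0\delta^3$, where $c_0\le1$ is a small constant. The constants $c,C$ in this proof do not depend on $c_0$. For each set of $K$ groups, take an $\varepsilon$-net of the orthonormal pairs supported there, in the norm $\max\{\|a\|_\Sigma,\|a'\|_\Sigma\}$. It can be chosen to consist of at most $(3/\varepsilon)^{2Kd}$ such pairs. Their first components form an $\varepsilon$-net of the unit sphere.

Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres of the single groups, with $|\mathcal V|\le5^dJ$. Recall that the supremum of a seminorm on a unit sphere is at most twice its maximum on a $1/2$-net.

Take $T=C_*N$. Given $c_0$, choose $C_*$ so that the $e^{O(N)}$ events below that each fail with probability at most $e^{-T}$ have total failure probability at most $\eta/2$. Then choose $C_0$ so that $T\le c_0n\delta$ and $T\log^{2-\alpha}(1/\delta)\le n\delta$.

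*Exceptional observations.* For each net pair $(a_0,a_0')$, apply (9) to $Y=|x^Ta_0|$ with $\lambda=1/(2A)$. By (8) and the seminorm bound, $P_n|x^Tv|\le C\|v\|_\Sigma$ for all $v\in S_K$.

Put $\vartheta=r\delta/32$. Given a pair $(a,a')$ and its net neighbor $(a_0,a_0')$, call an observation *exceptional* if
$$|x^T(a-a_0)|+|x^T(a'-a_0')|>\vartheta.$$
The fraction of exceptional observations is at most $C\varepsilon/\vartheta\le Cc_0\delta^2$.

*Proof of (E1).* Consider the cells $I=[i\vartheta,(i+1)\vartheta)\subseteq[0,r]$ with $i$ an integer. For each cell and each net pair, the event
$$\{x^Ta_0\in I,\ x^Ta_0'\in[5r/8,7r/8]\}$$
has probability at least $r^2\vartheta/4$. By the binomial lower tail bound, its empirical frequency is at least $r^2\vartheta/8$, except with probability $\exp(-nr^2\vartheta/32)$. This is at most $e^{-T}$ for small $c_0$.

The interval $[rt/4,rt/2]$ has length at least $8\vartheta$. It therefore contains at least $rt/(8\vartheta)$ cells together with their $\vartheta$-neighborhoods. Every non-exceptional observation counted for these cells is also counted in (E1). The frequency in (E1) is thus at least $r^3t/64-Cc_0\delta^2$, which is at least $r^3t/128$ for small $c_0$.

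*Proof of (E2).* By the seminorm bound it suffices to treat $h\in\mathcal V$. Write $Z=|x^Th|$ and $R=(8A\log(1/\delta))^{1/\alpha}$.

Let $t'$ be $\infty$ or a number $2^i\delta\le4$ with $i\ge0$ an integer. For each net vector $a_0$ admissible with $h$, apply (9) to
$$Y=(1+Z^2)\,\mathbf 1\{Z\le R,\ |x^Ta_0|\le t'\},\qquad\lambda=R^{\alpha-2}/(2A).$$
Where $Y\ne0$ we have $\lambda Z^2\le Z^\alpha/(2A)$, and so $Ye^{\lambda Y}\le Ce^{5Z^\alpha/(8A)}$. Also $T/(\lambda n)\le C\delta$. By (8), $P_nY\le C\min\{t',1\}$.

We next treat the observations with $Z>R$. If $\alpha=2$, put $M=\infty$ and $\lambda=1/(2A)$. If $\alpha=1$, put $M=C(d+\log(nJ/\eta))$ and $\lambda=1/(2AM)$. By (8) and a union bound, $|x_i^Th|\le M$ for all $i$ and all $h\in\mathcal V$, except with probability $\eta/4$. For $Y=(1+Z^2)\mathbf 1\{R<Z\le M\}$,
$$Ye^{\lambda Y}\le Ce^{5Z^\alpha/(8A)}\mathbf 1\{Z>R\}\le C\delta\,e^{3Z^\alpha/(4A)}.$$
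Apply (9) with $\log(4|\mathcal V|/\eta)$ in place of $T$. By (7) and (8), $P_nY\le C\delta$ for all $h\in\mathcal V$, except with probability $\eta/4$.

Now fix $a$ and $t$, and complete $a$ to an orthonormal pair on a set of $K$ groups that also supports $h$. Choose $t'\in[2t,4t]$ if $t\le1$, and $t'=\infty$ otherwise. In (E2), the observations with $Z>R$ contribute at most $C\delta$. The exceptional ones with $Z\le R$ contribute at most $C(1+R^2)\delta^2\le C\delta$. The remaining ones have $|x^Ta_0|\le t'$ and contribute at most $C\min\{t,1\}$. □

The second lemma shows that smoothness, entropy and the curvature in A2 are all governed by the single scale
$$\nu(\beta)=\max\big\{\delta,\ \min\{1,1/\|\beta\|_\Sigma\}\big\}.$$

**Lemma 3.** *Suppose that (E1) and (E2) hold. Then, for every $y$:*

*(a) For $\beta\in S_{K-1}$ and unit $h\in S_1$, we have $c\le P_n(x^Th)^2\le C$ and*
$$P_n\big[(1+(x^Th)^2)e^{-|x^T\beta|/2}\big]\le C\nu(\beta).$$

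*(b) For $\beta\in S_K$ with $\|\beta\|_\Sigma\le1/\delta$, we have $Q(\beta)\ge\max\{c\nu(\beta),1/(4n)\}$.*

*(c) For admissible $(u,v)$ with $\|v\|_\Sigma\le1/\delta$,*
$$D(v,u)\ge c\,\nu(v)\min_{z\in\mathbf R}\|v-zu\|_\Sigma^2.$$

*Proof.* (a) The bounds on $P_n(x^Th)^2$ follow from (E1) with $a=h$ and $t=1$, and from (E2) with $t=\infty$. The latter also bounds the displayed average by $C$. For $\beta\ne0$, write
$$e^{-|z|/2}=\tfrac12\int_0^\infty e^{-\xi/2}\,\mathbf 1\{|z|\le\xi\}\,d\xi$$
and apply (E2) with $t=\max\{\delta,\xi/\|\beta\|_\Sigma\}$. This bounds the average by $C(\delta+2/\|\beta\|_\Sigma)$.

(b) The case $\beta=0$ is clear. Otherwise apply (E1) with $a=\beta/\|\beta\|_\Sigma$ and $t=\nu(\beta)$. At least a fraction $c\nu(\beta)$ of the observations, and hence at least one, have $|x^T\beta|\le1$. Each of these has loss at least $\ell(1)>1/4$.

(c) Assume $v\ne0$, and put $B=\|v\|_\Sigma$ and $a=v/B$. Write $u=u_1a-u_2a'$, where $u_2\ge0$ and $(a,a')$ is admissible and orthonormal. Let $\theta$ be the angle between $u$ and $v$, with $\theta=\pi/2$ if $u=0$. The minimum in (c) equals $\Delta^2$, where $\Delta=B\sin\theta$.

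We have $x^Tu=\|u\|_\Sigma(\cos\theta\;x^Ta-\sin\theta\;x^Ta')$. Hence the observations counted in (E1) satisfy
$$x^Tv\ge Brt/4\quad\text{and}\quad x^Tu\le0,\qquad\text{provided } t\le\sin\theta\text{ or }\theta\ge\pi/2.\tag{10}$$

Suppose $\Delta\ge1$, and take $t=\sin\theta=\Delta/B\ge\delta$. By (3) and (10), each counted observation has $D_1\ge\log\cosh(r\Delta/8)\ge c\Delta$. Thus $D(v,u)\ge c\Delta^2/B=c\nu(v)\Delta^2$.

Suppose $\Delta<1$, and take $t=\nu(v)$. Apply (E1) to $(\pm a,a')$, with the sign of $B-u_1$. The counted observations satisfy $|x^Tv|\le1$ and
$$x^T(v-u)\ge\tfrac r4\big(t|B-u_1|+u_2\big).$$
If $u_1\ge B/2$, then $u_2=\|u\|_\Sigma\sin\theta\ge\Delta/2$. Otherwise $t|B-u_1|\ge\min\{B,1\}/2\ge\Delta/2$. In both cases (4) applies with $\gamma=r\Delta/8$, and gives $D(v,u)\ge ct\Delta^2$. □

We now prove Theorem 3. First we check that the algorithm is well defined. By A3(ii), $x^Tv\ne0$ almost surely for each nonzero $v\in S_K$. So, almost surely, for every union $F$ of at most $K$ groups, any $|F|$ rows of $\mathbf X_F$ are linearly independent. Note that $n\ge|F|$ by (7).

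If $Q$ has no minimizer supported on $F$, then some $v\ne0$ supported on $F$ has all margins $(2y_i-1)x_i^Tv\ge0$. The rows with zero margin number fewer than $|F|$ and are linearly independent. A small perturbation of $v$ therefore makes all margins positive. Thus either the first $k$ refits exist, or the algorithm stops with $Q\le1/(4n)$.

Work on the event of Lemma 2, and first let $\|\bar\beta\|_\Sigma\le1/\delta$. If the algorithm stops with $Q\le1/(4n)$, then Lemma 3(b) gives the claim. Otherwise we verify the hypotheses of Theorem 2.

For $u\in S_k$ and any $z\in\mathbf R$, Lemma 3(a) and A3(i) give
$$\sum_{j:\,u_j=0}P_n(x^T\bar\beta_j)^2\le C\sum_j\|(\bar\beta-zu)_j\|_\Sigma^2\le C\kappa\|\bar\beta-zu\|_\Sigma^2.$$
By Lemma 3(c), A2 holds with $\rho=c\nu(\bar\beta)/\kappa$.

For $\beta\in S_k$, parts (a) and (b) of Lemma 3 give $\Lambda(\beta)\le C\nu(\beta)\le C(\delta+Q(\beta))$. For $t\in(0,1]$, (2) and part (a) give $H(t\bar\beta)\le C\nu(t\bar\beta)\le C\nu(\bar\beta)/t$. Since $\delta\le\nu(\bar\beta)$, condition (5) holds with $L=C\nu(\bar\beta)$.

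The factor $\nu(\bar\beta)$ cancels in the ratio, leaving $L/\rho\le C\kappa$. Theorem 2 gives $Q(\beta^{(k)})\le Q(\bar\beta)$.

Finally, let $\|\bar\beta\|_\Sigma>1/\delta$ and $t=1/(\delta\|\bar\beta\|_\Sigma)$. The case just proved, applied to $t\bar\beta$, gives $Q(\beta^{(k)})\le\phi(t)$. If $\phi'(t)\ge0$, then $\phi(t)\le Q(\bar\beta)$ by convexity. If $\phi'(t)<0$, then $\phi(t)\le H(t\bar\beta)\le C\delta$. This proves Theorem 3. □

For Proposition 1(a), Lemma 3(a) gives $P_n[\omega(x^T\bar\beta)(x^T\bar\beta)^2]\le C/B$. It also shows that the squared norm of $\bar\beta$ in normalized coordinates is at least $cB^2$. The bound on $\Lambda(\bar\beta)$ follows from (E1) with $a=\bar\beta/B$, $t=1/B$, and $a'$ in a group outside the support of $\bar\beta$.

For part (b) we use decoy variables, in the spirit of the least squares lower bound in [1]. Take $s+k$ singleton groups. Let $\Sigma$ be block diagonal with unit diagonal, consisting of $s/2$ pairs with correlation $1-1/\kappa$ followed by $k$ independent decoys. Its smallest eigenvalue is $1/\kappa$. Put
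$$\zeta=(1,-1,\dots,1,-1,2,\dots,2),$$
with the entries $2$ on the decoys, and draw $y$ from the logistic model with coefficients $\Sigma^{-1}\zeta$.

Gaussian integration by parts gives $\mathbf E[(y-\frac12)x]=\gamma_0\zeta$ with $\gamma_0>0$. The population risk is therefore $\Psi(\|\beta\|_\Sigma)-\gamma_0\zeta^T\beta$, where $\Psi(z)=\mathbf E\log(2\cosh(z\xi/2))$ for a standard normal $\xi$. This risk is strictly convex and coercive. Its minimum over a support $F$ is
$$\min_{z\ge0}\Big\{\Psi(z)-\gamma_0z\big(\zeta_F^T\Sigma_{FF}^{-1}\zeta_F\big)^{1/2}\Big\}.$$
Since $\Psi'(0)=0$, this is strictly decreasing in $\zeta_F^T\Sigma_{FF}^{-1}\zeta_F$. That quantity equals $\kappa s$ for the first $s$ variables and $4k<\kappa s$ for the decoys. Let $\bar\beta$ be the population minimizer on the first $s$ variables.

At a vector supported on decoys, the population derivative in an unused variable $j$ is $-\gamma_0\zeta_j$, by independence. An unused decoy is therefore strictly preferred to each of the first $s$ variables. As $n\to\infty$, the empirical risk and its gradient converge locally uniformly, the finitely many restricted minimizers converge, and the normalizing factors tend to one. With probability tending to one, the algorithm spends its $k$ iterations on the decoys, and (b) follows. □

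### 3.3 Variable Selection Accuracy

We now let the responses follow a sparse model $\beta^*\in S_s$. Write $B=\|\beta^*\|_\Sigma$, and let $\theta$ be the angle between $\beta^{(k)}$ and $\beta^*$. Put
$$N_0=Kd+K\log(eJ/K)+\log(1/\eta)\le2N.$$

**Theorem 4.** *Assume the conditions of Theorem 3, with $C_0$ large enough. Let the responses follow the logistic model with coefficients $\beta^*$, where $B\ge1$. With probability at least $1-2\eta$:*

*(a) if $B\le1/\delta$, then $\theta\le C\sqrt{N_0/(nB)}$, and the population logistic risk of $\beta^{(k)}$ exceeds that of $\beta^*$ by at most $CN_0/n$;*

*(b) if $B>1/\delta$, then $\theta\le C\delta$.*

*For noiseless responses $y_i=\mathbf 1\{x_i^T\beta^*>0\}$, the bound $\theta\le C\delta$ holds with probability at least $1-\eta$, simultaneously for all nonzero $\beta^*\in S_s$.*

*Proof.* Work on the event of Theorem 3.

(a) We use convex localization in the norm adapted to $\beta^*$, as in [6]. Let $a=\beta^*/B$. For $h$ admissible with $\beta^*$, write $h=h_1a+h_2a'$, where $(a,a')$ is admissible and orthonormal and $h_2\ge0$. Set $\|h\|_*^2=h_1^2/B^2+h_2^2$. Then $|x^Th|\le\|h\|_*(B|x^Ta|+|x^Ta'|)$. The density bound and the substitution $\xi=Bx^Ta$ give
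$$\mathbf E\big[\omega(x^T\beta^*)(x^Th)^2e^{|x^Th|}\big]\le C\|h\|_*^2/B\qquad\text{if }\|h\|_*\le r/4.\tag{11}$$

For $\|h\|_*=1$, let $Y=(y-\mathbf E[y\mid x])\,x^Th$. Then $\mathbf EY=0$, $|Y|\le|x^Th|$ and $\mathbf E[Y^2\mid x]=\omega(x^T\beta^*)(x^Th)^2$. By (11) and $e^z\le1+z+z^2e^{|z|}/2$, we have $\mathbf Ee^{\lambda Y}\le e^{C\lambda^2/B}$ for $0<\lambda\le r/4$.

Take $\lambda=\sqrt{BN_0/n}$, which is allowed by (7). Apply Markov's inequality on $1/2$-nets of the $\|\cdot\|_*$-spheres, which have at most $\binom JK5^{Kd}$ points in all. With probability at least $1-\eta$, for all $h$ admissible with $\beta^*$,
$$-\langle\nabla Q(\beta^*),h\rangle\le C\sqrt{N_0/(nB)}\;\|h\|_*.$$

On the other hand, apply (E1) to $(\pm a,a')$, with the sign of $h_1$ and $t=1/B$. The counted observations have $|x^T\beta^*|\le1$ and $x^Th\ge r\|h\|_*/4$. By (4),
$$D(\beta^*+h,\beta^*)\ge c\|h\|_*^2/B\qquad\text{if }\|h\|_*\le1.$$

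Let $\hat h=\beta^{(k)}-\beta^*$ and $h=\hat h/\max\{1,\|\hat h\|_*\}$. Theorem 3 and convexity give $Q(\beta^*+h)\le Q(\beta^*)$. The last two displays then give $\|h\|_*\le C\sqrt{BN_0/n}$, which is at most $r/4$ for large $C_0$. Hence $h=\hat h$ and $B+h_1\ge B/2$, so $\theta\le\tan\theta\le2\|h\|_*/B$.

The excess population risk equals $\mathbf E\,D_1(x^T(\beta^*+h),x^T\beta^*)$ for a fresh $x$. By $|(\log\omega)'|\le1$ and (11), it is at most $CN_0/n$.

(b) Let $v=\beta^*/(\delta B)$, and let $Y$ be the negative part of $(2y-1)x^Tv$. Then $Q(v)\le P_ne^{-|x^Tv|}+P_nY$. The first term is at most $C\delta$ by Lemma 3(a).

For noiseless responses, $Y=0$. In the logistic model, $\Pr(Y>0\mid x)\le e^{-|x^Tv|}$, and $x^Tv$ has density at most $C\delta$. Thus $\mathbf E[Ye^{Y/2}]\le C\delta$, and (9) gives $P_nY\le C\delta$ with probability at least $1-\eta$. In both cases, Theorem 3 yields $Q(\beta^{(k)})\le Q(v)\le C\delta$.

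Put $t=\sin\min\{\theta,\pi/2\}$. If $t\ge\delta$, then by (10) at least a fraction $ct$ of the observations satisfy $x^Tv>0\ge x^T\beta^{(k)}$. Each of these has loss at least $\log2$ under one of the two vectors. Hence $t\le C\delta$ in every case, and $\theta\le\pi t\le C\delta$. □

**Corollary 1.** *Let $\theta_0$ be the applicable bound on $\theta$ in Theorem 4. On the event of that theorem, the first $k$ iterations select every group with $\|\beta^*_j\|_\Sigma>\sqrt\kappa\,\theta_0B$.*

*Proof.* If group $j$ is not selected, A3(i) gives
$$\|\beta_j^*\|_\Sigma^2\le\kappa\min_z\|\beta^*-z\beta^{(k)}\|_\Sigma^2=\kappa B^2\sin^2\theta.\qquad\square$$

For standard Gaussian designs without groups, binary iterative hard thresholding attains the same angular rates up to logarithms [14, 15]. For the unrestricted maximum likelihood estimator, risk bounds of the form in (a) appear in [6]. Theorem 4 shows that Logit-GOMP attains such rates for grouped, correlated and log-concave designs, with one iteration count serving all signal strengths.

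## 4 Concluding Remarks and Perspectives

On the designs studied here, the iteration count of Logit-GOMP is governed by the conditioning of the predictors, although the condition number of the logistic loss grows without bound with the signal strength. The count is $O(\kappa s)$, and this order cannot be improved for the algorithm.

Several questions remain open. We do not know whether the level $C_2\delta$ in Theorem 3 can be removed for models that nearly separate the sample. Theorems 1 and 2 allow intercepts and categorical predictors, but Assumption A3 excludes them, and it would be useful to determine $L/\rho$ in those cases. Finally, the proofs in Section 3.1 use only that $Q$ is convex, twice continuously differentiable and bounded below. This suggests evaluating the same two constants for other generalized linear models.
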